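# Auto Rate-Tuning of Whole Networks: A Sharp Threshold at Degree Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Li and Lyu (2019) proved that the scale-invariant weights of a normalized network need no learning rate tuning, provided that the loss is smooth and all other parameters receive a tuned rate. Residual networks and Transformers have many such other parameters. We determine when one untuned learning rate suffices for all of them. These networks have a weighted symmetry: the loss is unchanged when each parameter is multiplied by its own power of a common factor, with degrees between $1$ and some $\rho$. We show that this symmetry guarantees auto rate-tuning **if and only if $\rho<3$**. For $\rho<3$, SGD with any constant learning rate and any momentum approaches stationarity at a polynomial rate, even with ReLU activations. The exponent depends only on $\rho$. This covers pre-activation ResNets and pre-norm Transformers without gains, which have $\rho=2$ and lie beyond the usual descent lemma. For $\rho\ge3$, persistent gradient noise at a large learning rate can erase the parameters of high degree, and SGD can stay away from stationarity forever.

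## 1 Introduction

A normalization layer such as Batch Normalization (BN; Ioffe & Szegedy, 2015) ignores the scale of its input. If a weight vector feeds directly into such a layer, its gradient is orthogonal to it and shrinks as it grows. Each gradient step therefore lengthens the vector and lowers its effective learning rate. Arora et al. (2019) proved that this mechanism makes SGD converge at the rate $\tilde O(T^{-1/4})$, whatever learning rate these scale-invariant weights are given.

Their theorem still needs a tuned, decaying learning rate for every scale-variant parameter. It also excludes ReLU and momentum, both of which they left open. Yet their experiments train a ReLU network successfully with one constant learning rate, ranging over four orders of magnitude.

**A symmetry of the scale-variant parameters.** Consider a residual network
$$h_0=Ea,\qquad h_{l+1}=h_l+U_l\,\mathrm{ReLU}\big(W_l\,\mathrm{Norm}(h_l)\big),$$
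with input $a$ and a normalized output. None of $E$, $U_l$, $W_l$ is scale-invariant. However, the output is unchanged under
$$(E,U_l,W_l)\mapsto(c^2E,\;cU_l,\;cW_l).$$
We say that $E$ has degree $2$ and the other matrices have degree $1$. The question of this paper is: *when does one such symmetry tune the learning rate of the whole network?*

**Why the usual analysis stops at degree two.** Let the degrees range from $1$ to $\rho$, and let $r$ be the overall scale of the parameters. The effective learning rates then range from $r^{-2}$ down to $r^{-2\rho}$, and their ratio diverges as $r$ grows. Even for a smooth loss, Taylor expansion guarantees progress of order $r^{-2\rho}$ per step against a noise cost of order $r^{-4}$. This says nothing once $\rho\ge2$, which is the case for the network above.

### 1.1 Our contributions

We show that the true threshold is $\rho=3$.

1. For $\rho<3$, SGD with any constant learning rate, any momentum and any nonzero initialization reaches an approximately stationary point at the rate $T^{-\kappa+\varepsilon}$ for every $\varepsilon>0$, where
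$$\kappa=\frac{3-\rho}{2(3+\rho^2)}\tag{1}$$
(Theorem 3.1). We assume no smoothness, no bound on the iterates and no lower bound on the noise. At $\rho=1$, the exponent is the $1/4$ of the smooth theory.
2. Suppose that every degree is either $1$ or at least $3$. If the gradient noise persists, a large learning rate sends the high-degree parameters to zero relative to the others, whatever the loss is (Theorem 4.1). For every $\rho\ge3$ this gives a smooth loss on which auto rate-tuning fails (Corollary 4.2).

The positive result rests on a descent inequality for long stretches of iterates (Lemma 3.3). Its error over $n$ steps grows like $n^\alpha$ for any $\alpha>0$, whereas summing one-step bounds gives $n$.

As in Arora et al. (2019), the guarantee concerns the best iterate, and the normalization layers use a smoothing term that respects the symmetry. We keep the scale of the logits fixed. Our constants depend on the network and the data and are not explicit.

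### 1.2 Related works

**Scale-invariance.** The analysis of Arora et al. (2019) was inspired by WNGrad (Wu et al., 2018). Li & Arora (2020) track degrees of homogeneity through a network in order to make ResNets scale-invariant, and study norm growth under momentum. Li et al. (2022) redesign BERT in the same way and analyze SGD with weight decay on smooth scale-invariant losses. These works change the architecture so that $\rho=1$. Weighted scalings appear in the study of margins by Kunin et al. (2023). Kunin et al. (2021) describe how finite steps break the conservation laws of a symmetry.

**Nonsmooth optimization.** Davis et al. (2020) and Bolte & Pauwels (2021) prove asymptotic convergence of SGD on definable losses, assuming vanishing steps and bounded iterates. Lai & Song (2025) and Chzhen & Schechtman (2026) give quantitative results for the deterministic subgradient method using Lipschitz stratifications. We share with them the idea of cutting a trajectory at its visits to lower-dimensional sets. We need estimates that stay uniform as the iterates go to infinity, and obtain them by a different method. Rates for general Lipschitz losses are known for specially designed algorithms (Zhang et al., 2020; Cutkosky et al., 2023). Lemma 3.3 has the "improve or localize" form used for smooth losses by Jin et al. (2021).

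## 2 General framework

### 2.1 Motivating examples of neural networks

Fix degrees $\lambda_1,\dots,\lambda_d$ with minimum $1$ and maximum $\rho$. Put $\Lambda=\mathrm{diag}(\lambda_i)$ and $S_c=\mathrm{diag}(c^{\lambda_i})$.

**Definition 2.1 (Weighted scale-invariance).** A function $F$ on $\mathbb R^d\setminus\{0\}$ is weighted scale-invariant if $F(S_c\theta)=F(\theta)$ for all $c>0$. The *scale* $r(\theta)$ is the unique $r>0$ with $\|S_r^{-1}\theta\|=1$, and $r(0)=0$.

The scale is smooth away from the origin and satisfies $r(S_c\theta)=c\,r(\theta)$. It is also subadditive. Indeed, if $r=r(\theta)$ and $s=r(\theta')$, then $\|S_{r+s}^{-1}(\theta+\theta')\|\le\frac r{r+s}+\frac s{r+s}=1$. Hence
$$|r(\theta)-r(\theta')|\le\max\{1,\|\theta-\theta'\|\},\qquad r(\theta)\le\|\theta\|\le r(\theta)^\rho\ \text{ if }\|\theta\|\ge1.\tag{2}$$

A feature $h$ has degree $k$ if $S_c$ multiplies it by $c^k$. We normalize it by
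$$\mathrm{Norm}(h)=\frac{h-\mathrm{mean}(h)}{\sqrt{\mathrm{var}(h)+\epsilon_0\,r(\theta)^{2k}}},$$
where the statistics are taken over the batch or the layer, and $\epsilon_0>0$ is arbitrary. The output has degree $0$. This is the weighted analogue of the smoothing used by Arora et al. (2019), with one scale for the whole network.

The following ReLU networks are weighted scale-invariant when their logits pass through a final Norm with fixed gain. In the Transformers, queries and keys are also normalized with fixed gain.

| Architecture | Parameters of degree above 1 | $\rho$ |
|---|---|---|
| Feedforward BN network or original ResNet (He et al., 2016a), with trainable hidden gains and shifts | none | 1 |
| Pre-activation ResNet (He et al., 2016b), with trainable hidden gains and shifts | first layer: 2 | 2 |
| Pre-norm Transformer without gains | embeddings and branch output biases: 2 | 2 |
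| Pre-norm Transformer with trainable gains and no linear biases | embeddings: 3 | 3 |

To check a row, note that degrees add under products, that ReLU preserves them, and that all summands of the residual stream have the same degree.

### 2.2 Framework

Let $z$ range over a finite set of mini-batches, each drawn with positive probability. Let $F_z$ be the loss on $z$, and let $g_z(\theta)$ be the vector returned by backpropagation. Write $\mathcal L=\mathbb E F_z$ and $\bar g=\mathbb E g_z$.

We train all parameters with one learning rate $\eta>0$ and momentum $\beta\in[0,1)$:
$$\theta_{t+1}=\theta_t+\Delta_t,\qquad\Delta_t=\beta\Delta_{t-1}-\eta g_t,\qquad g_t=g_{z_t}(\theta_t).\tag{3}$$
Here $\theta_0\ne0$, $\Delta_{-1}=0$, and the $z_t$ are i.i.d.

### 2.3 The intrinsic optimization problem

Increasing the scale makes the gradient small without changing the network. Following Arora et al. (2019), we therefore measure stationarity on the unit sphere, at
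$$x_t=S_{r_t}^{-1}\theta_t,\qquad r_t=r(\theta_t).$$
A nonsmooth loss can have large gradients arbitrarily near a minimum, so we use the measure of Goldstein (1977):
$$\mathcal G_\delta(x)=\mathrm{dist}\big(0,\ \mathrm{conv}\{\bar g(x'):\|x'-x\|\le\delta\}\big),\qquad0<\delta\le\tfrac12 .$$
We call $x$ *stationary* if $\mathcal G_\delta(x)=0$ for every $\delta$. If $\bar g=\nabla\mathcal L$ is continuous, this means $\nabla\mathcal L(x)=0$.

The convex combinations in our proof use only rescaled iterates. So whenever backpropagation returns the true gradient at the iterates, our bounds also hold for the usual Goldstein subdifferential of $\mathcal L$.

### 2.4 Assumptions on the loss

We assume the following for every $z$.

- **(A1) Symmetry.** $F_z$ is weighted scale-invariant, and $g_z(S_c\theta)=S_c^{-1}g_z(\theta)$.
- **(A2) Chain rule.** $F_z$ is locally Lipschitz on $\mathbb R^d\setminus\{0\}$, and $g_z$ is bounded on the unit sphere. Along every $C^1$ curve avoiding the origin, $\frac d{ds}F_z(\theta(s))=\langle g_z(\theta(s)),\theta'(s)\rangle$ for almost every $s$.
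- **(A3) Definability.** $F_z$ and $g_z$ are definable in an o-minimal structure containing $\exp$, the same for all $z$.

The networks of Section 2.1 satisfy all three, with square or cross-entropy loss. (A1) holds because each operation and its derivative rule are homogeneous. The chain rule for backpropagation is a theorem of Bolte & Pauwels (2021). (A3) holds for any finite program built from arithmetic, comparisons, roots, $\exp$ and $\log$ (Wilkie, 1996), and the scale $r$ is definable in the same structure.

Unless stated otherwise, $c$ and $C$ denote positive constants that may depend on the loss, $\eta$, $\beta$, $\theta_0$ and the exponent $\varepsilon$ below, but not on time.

### 2.5 Key observation: the growth of a weighted norm

The scale $r_t$ need not be monotone. The monotone quantity is $Q_t=Q(\theta_t)$, where $Q(\theta)=\langle\theta,\Lambda\theta\rangle$.

**Lemma 2.2.** For all $t$, we have $r_t\ge c$ and
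$$\|g_t\|,\ \|\bar g(\theta_t)\|,\ \|\Delta_t\|,\ \|\Delta_{t-1}\|\le\frac C{r_t},\qquad0\le Q_{t+1}-Q_t\le\frac C{r_t^2},\qquad\eta^2\sum_{i<t}\|g_i\|^2\le4Q_t.$$

*Proof.* Applying (A2) to the curve $c\mapsto S_c\theta$ and using (A1) gives $\langle g_z(\theta),\Lambda\theta\rangle=0$. Hence $b_t=\langle\Lambda\theta_t,\Delta_t\rangle$ satisfies $b_0=0$ and $b_t=\beta(b_{t-1}+Q(\Delta_{t-1}))$. It follows that
$$Q_{t+1}-Q_t=Q(\Delta_t)+2b_t=Q(\Delta_t)+2\sum_{k=1}^t\beta^kQ(\Delta_{t-k}).\tag{4}$$
So $Q_t\ge Q_0$, which gives $r_t\ge c$. Also $\sum_{i<t}\|\Delta_i\|^2\le Q_t$, which gives the last claim because $\eta g_i=\beta\Delta_{i-1}-\Delta_i$.

By (A1) and (A2), $\|g_z(\theta_t)\|\le C/r_t$ for all $z$. The steps are therefore bounded, and (2) gives $r_t\le r_{t-k}+Ck\le C(1+k)r_{t-k}$. Inserting this in $\Delta_t=-\eta\sum_k\beta^kg_{t-k}$ and in (4) proves the remaining bounds. ∎

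## 3 Training below the threshold

### 3.1 Settings and main theorem

**Assumptions on learning rates.** There are none: $\eta>0$ and $\beta\in[0,1)$ are arbitrary constants.

**Theorem 3.1.** Assume (A1)–(A3) and $\rho<3$, and let $\kappa$ be as in (1). For every $\varepsilon>0$ and all large $T$, with probability at least $1-T^{-2}$ there is a time $t\in[cT^{1/4},T]$ such that
$$\mathcal G_\delta(x_t)\le\frac{T^{-\kappa+\varepsilon}}\delta\qquad\text{for all }\delta\in(0,\tfrac12].$$

**Corollary 3.2.** Under the same assumptions, $(x_t)$ almost surely has a stationary accumulation point. On the event $\liminf_t\log Q_t/\log t>0$, the whole sequence $\mathcal L(\theta_t)$ almost surely converges to the loss at that point.

### 3.2 Proof sketch

At scale $r$, the gradient noise has size at most about $1/r$. It needs about $r^4$ steps to move the parameters by a distance $r$, which is the least distance that can change $x_t$ by a constant. Averaging over that many steps reduces the noise to $r^{-3}$. A unit intrinsic gradient in a coordinate of degree $\rho$ has actual size $r^{-\rho}$. It stands out from the averaged noise exactly when $\rho<3$.

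To make this rigorous, we must show that the errors of $r^4$ steps do not add up. Let $f$ be a locally Lipschitz definable function on an open set. Let $p$ be a definable vector field that satisfies the chain rule for $f$, as in (A2). Call $\theta_0,\dots,\theta_N$ an *$(\eta,G)$-path* if, for all $0\le s<t\le N$,
$$\|p(\theta_s)\|\le G,\qquad|f(\theta_{s+1})-f(\theta_s)|\le\eta G^2,\qquad\Big\|\theta_t-\theta_s+\eta\sum_{i=s}^{t-1}p(\theta_i)\Big\|\le\eta G\sqrt{t-s}.$$

**Lemma 3.3 (Long-range descent).** For every $\alpha>0$ there are $c,C>0$, depending only on $f$, $p$ and $\alpha$, such that every $(\eta,G)$-path satisfies
$$f(\theta_N)-f(\theta_0)+c\,\frac{\|\theta_N-\theta_0\|^2}{\eta N}\le C\eta G^2N^\alpha.$$

The constants do not depend on $\eta$, on $G$, or on where the path lies. We apply the lemma with $G\approx1/r$. In a window of about $r^4$ steps, either the loss falls by slightly more than $r^{-2}$, or the iterates stay together and their average gradient is about $r^{-3}$. We call windows of the second kind *quiet*. A quiet window gives an intrinsic gradient of about $r^{\rho-3}$.

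It remains to find a quiet window. We show that the other windows are too few to triple $Q_t$. So either $Q_t$ stays small, in which case Lemma 2.2 bounds the gradients directly, or a quiet window occurs at a large scale. The full proofs are in Appendices A and B.

## 4 Training at and above the threshold

### 4.1 Settings and main theorem

Write $\theta=(w,u)$, where $w$ has degree $1$ and all coordinates of $u$ have degrees in $[3,\rho]$. Take $\beta=0$ and $\|\theta_0\|=1$. Let $\gamma_t$ be the norm of the $w$-part of $g_{z_t}(x_t)$.

**Theorem 4.1.** Assume (A1) and (A2). For every $\nu>0$ there are $\eta_0$ and $C$, depending only on $\nu$ and the loss, with the following property. If $\eta\ge\eta_0$, $t\ge1$ and
$$\sum_{i<s}\gamma_i^2\ge\nu s\qquad\text{for all }1\le s\le t,\tag{5}$$
then the $u$-part of $x_t$ has norm at most $C/(\eta\sqrt t)$.

Thus persistent noise erases $u$, however much the loss would gain from using it. Condition (5) is a property of the run. We verify it for a small model of a residual stream, $h=(\|w\|^{\rho-1}w,\;u)$, with branch weights $w\in\mathbb R^2$ and a skip weight $u\in\mathbb R$. The target is $(\xi,1)$, where the label noise $\xi$ is uniform on $\{\pm e_1,\pm e_2\}$. Up to a constant, half the squared error of $h/\|h\|$ is
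$$F_\xi(w,u)=-\frac{u+\|w\|^{\rho-1}\langle\xi,w\rangle}{\sqrt{u^2+\|w\|^{2\rho}}}.\tag{6}$$
For $\rho\ge3$ this loss is $C^2$ away from the origin, and it satisfies (A1)–(A3) with $g_\xi=\nabla F_\xi$. For $\rho=3$ it is real analytic there.

**Corollary 4.2.** Let $\rho\ge3$, and run SGD on (6) from $\theta_0=(1,1,0)/\sqrt2$. There is $\delta_0>0$ such that, for every sufficiently large $\eta$, with probability at least $0.99$,
$$\mathcal G_{\delta_0}(x_t)\ge\tfrac12\quad\text{for all }t,\qquad\mathcal L(\theta_t)\to0>-1=\min\mathcal L.$$

Together with Corollary 3.2, this shows that weighted scale-invariance guarantees a stationary accumulation point at every learning rate if and only if $\rho<3$.

### 4.2 Proof sketch

Noise makes $Q_t$ grow at least like $\eta\sqrt t$. While $w$ holds a fixed share of $Q_t$, the scale is at least of order $\eta^{1/2}t^{1/4}$. After the first step, $u$ can then move by at most about $\eta\sum_ir_i^{-3}\lesssim\eta^{-1/2}t^{1/4}$. This is only an $O(1/\eta)$ fraction of $\sqrt{Q_t}$, so $w$ keeps its share forever. To affect the network, $u$ would have to reach size $r_t^3$. The details are in Appendix C.

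## 5 Conclusions and future works

Auto rate-tuning does not need smoothness, or parameters that are individually scale-invariant. One weighted symmetry suffices for the whole network, exactly when its degrees differ by a factor less than three. Standard architectures fall on both sides of this line, and a trainable gain in front of a two-layer branch is enough to cross it.

Several questions remain open. We do not know whether the exponent (1) is optimal for $1<\rho<3$, or whether every accumulation point is stationary. Our negative result shows that the symmetry gives no guarantee for $\rho\ge3$, but not that every such architecture fails. It would be useful to know when (5) holds in real Transformers, and how weight decay changes the threshold.

## A Proof for the long-range descent lemma

### A.1 Facts from definable geometry

Translating and rescaling $(f,p)$ produces a definable family of pairs that satisfy the chain rule. We call a set or map *tame* if it belongs to a definable family that does not depend on the path under study. Numbers such as $\eta$, $G$, $N$ and the tolerances below enter only as parameters of these families. In this appendix, constants depend on the families but not on their parameters.

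We use the following standard facts, all of which hold uniformly in families (van den Dries, 1998; van den Dries & Miller, 1996).

**(T1)** Sets defined from tame sets by a fixed first-order formula are tame, and witnesses of an existential formula can be chosen by a tame map. A tame function on $X\subset\mathbb R^j$ is $C^2$ outside a tame set of dimension less than $j$. For nonempty $X$, we have $\dim(X\setminus\mathrm{int}X)<j$ and $\dim(\overline X\setminus X)<\dim X$. The domain of a tame function of one variable splits into $O(1)$ points and intervals on which the function is continuous and monotone.

The next two facts follow by applying the last statement on lines parallel to the axes (compare Yomdin & Comte, 2004). Let $X\subset[-C,C]^j$ be tame.

**(T2)** A tame function $h:X\to[-B,B]$ satisfies $\int_X\|\nabla h\|\le CB$.

**(T3)** For $\ell\le1$, the points outside $X$ within distance $\ell$ of $X$ have volume at most $C\ell$. To see this, thicken $X$ in one coordinate at a time.

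We also need a decomposition into graphs.

**(T4)** A tame set of dimension at most $j$ is a union of $O(1)$ tame pieces. Each piece either has dimension less than $j$, or is a graph $\{\varphi(u):u\in U\}$. In the second case, $u$ consists of $j$ of the coordinates of $\varphi(u)$, the set $U$ is open, $\varphi$ is $C^2$, and the entries of $D\varphi$ lie in $[-1,1]$.

For (T4), split the smooth $j$-dimensional part according to which coordinate minor of the tangent space is largest. Then take a cell decomposition with those coordinates first. Cramer's rule bounds $D\varphi$.

### A.2 A chain rule for averaged gradients

The average of $p$ along a long trajectory involves arbitrarily many points, so it is not a tame object. We replace the trajectory by a tree of bounded size.

Fix an integer $m\ge1$. Let $N\ge2$ and $A\ge1/N$. A *certificate* of size $A$ and range $N$ is a complete $(d+1)$-ary tree of depth $m$. Each node $a$ carries a point $y_a$ in the domain of $f$ and a vector $v_a$, both of norm at most $N$. We require three conditions.

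1. At each internal node, $v_a$ is a convex combination of the vectors at its children.
2. Each node $a$ with parent $a^-$ satisfies $\|v_a\|\,\|y_a-y_{a^-}\|\le A$.
3. Each leaf satisfies $v_a=p(y_a)$ and $|f(y_a)-f(y_{\rm root})|\le A$.

We then say that the pair $(y_{\rm root},v_{\rm root})$ is *certified*. For fixed $m$, the set of certified pairs is tame.

For a time interval $J=[s,t]$, write $|J|=t-s$. Let $\Delta_J$ denote an increment over $J$, and let $\bar p_J=|J|^{-1}\sum_{i=s}^{t-1}p(y_i)$.

**Lemma A.1.** Let $y_0,\dots,y_n$ satisfy $\|y_i\|,\|p(y_i)\|\le N$ for $i<n$. Suppose that, for some $\eta>0$ and $E\ge1/N$, every subinterval $J$ satisfies
$$|\Delta_Jf|\le E,\qquad\|\Delta_Jy\|\le\sqrt{\eta|J|E},\qquad\|\bar p_J\|\le\sqrt{E/(\eta|J|)}.\tag{7}$$
Then $(y_0,\bar p_{[0,n]})$ has a certificate of size $2n^{1/(2m)}E$.

*Proof.* Let $k=\lceil n^{1/m}\rceil$. Each node will be an interval $J$, carrying its first point and $\bar p_J$. The root is $[0,n]$.

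Split $J$ into $\min\{k,|J|\}$ intervals of nearly equal length. Then $\bar p_J$ is a convex combination of their averages. By Carathéodory's theorem, $d+1$ of them suffice. Take these as the children, with repetition if necessary.

At depth $m$ all intervals have length one. A child $J'$ of $J$ has $|J'|\ge|J|/(2k)$, so (7) bounds the product in condition 2 by $\sqrt{2k}\,E\le2n^{1/(2m)}E$. ∎

**Lemma A.2.** Let $u\mapsto(y(u),v(u))$ be a tame map from $X\subset[-C,C]^j$ to pairs certified with size $A$ and range $N$. Then
$$\int_X\big\|\nabla(f\circ y)-(Dy)^\top v\big\|\,du\le CA\log N.$$

*Proof.* Choose the certificates and their convex weights as tame functions of $u$. Let $\mu_a$ be the product of the weights from the root to $a$. Then $\mu_av_a$ is the sum of $\mu_lv_l$ over the leaves $l$ below $a$.

Let $\partial$ be a partial derivative in $u$. By the chain rule and Fubini's theorem, $\partial f(y_l)=\langle v_l,\partial y_l\rangle$ at every leaf, for almost every $u$. Write $y_l-y$ as a sum along the edges of the tree, and sum over the leaves with weights $\mu_l$. This gives
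$$\partial f(y)-\langle v,\partial y\rangle=\sum_{a\ne\rm root}\mu_a\langle v_a,\partial(y_a-y_{a^-})\rangle-\sum_l\mu_l\,\partial\big(f(y_l)-f(y)\big).$$
By condition 3 and (T2), the absolute value of the second sum has integral at most $CA$.

For the first sum, let $o(u)$ be a coordinate of $y_a-y_{a^-}$. Condition 2 gives $\|v_a\|\le\min\{N,A/|o|\}$. Hence
$$\|v_a\|\,|\partial o|\le|\partial H(o)|,\qquad H(o)=\int_0^o\min\{N,A/|s|\}\,ds.$$
Since $|o|\le2N$ and $A\ge1/N$, we have $|H(o)|\le CA\log N$. Applying (T2) to $H(o)$ finishes the proof. ∎

The next consequence adapts the level-set argument of Kurdyka (1998) to averaged gradients.

**Lemma A.3.** Suppose $|f|\le C$. Consider pairs $(y,v)$ certified with size $A$ and range $N$, with $\|y\|\le B$ and $\|v\|\le\gamma$. Any $h$-separated set of their values $f(y)$ has at most
$$C\Big(1+\frac{A\log N+\gamma B}h\Big)$$
elements.

*Proof.* The set $X$ of all such values is tame, so it consists of $O(1)$ points and intervals. For $u\in X$, choose such a pair tamely with $f(y(u))=u$. Almost everywhere on $X$,
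$$1\le|1-\langle v,y'\rangle|+\gamma\|y'\|.$$
By Lemma A.2 and (T2), the length of $X$ is at most $C(A\log N+\gamma B)$. ∎

### A.3 Proof for Lemma 3.3

Call $\alpha$ *admissible* if the lemma holds for it. The exponent $1$ is admissible, because $|f(\theta_N)-f(\theta_0)|\le\eta G^2N$ and $\|\theta_N-\theta_0\|\le2\eta GN$.

Let $\alpha\le1$ be admissible with constants $c_0\le1$ and $C_0$. Put
$$q=\frac{13(d+2)}{\alpha^2},\qquad b=\frac\alpha{2q^{d+2}}.$$
We show that $\alpha-b$ is admissible. Since $b$ is positive and increasing in $\alpha$, iterating this step reaches arbitrarily small exponents. We may assume that $N$ is large, as bounded $N$ is covered by the case $\alpha=1$.

**Step 1: normalization.** Replace $\theta$, $f$ and $p$ by
$$y=\frac{\theta-\theta_0}{\eta GN^{(1+\alpha)/2}},\qquad\frac{f-f(\theta_0)}{\eta G^2N^\alpha},\qquad\frac{N^{(1-\alpha)/2}}G\,p,$$
keeping the names $f$ and $p$. The chain rule is preserved. Give an interval $J$ the *duration* $\tau_J=|J|/N$. The path condition and the admissibility of $\alpha$ become
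$$\|\Delta_Jy+\tau_J\bar p_J\|\le\sqrt{\tau_J}\,N^{-\alpha/2},\qquad\Delta_Jf+c_0\frac{\|\Delta_Jy\|^2}{\tau_J}\le C_0\tau_J^\alpha.\tag{8}$$
Define the *deficit*
$$\mathcal D(J)=\Delta_Jf+\frac{c_0}2\,\frac{\|\Delta_Jy\|^2}{\tau_J}.$$
It is at most $C_0\tau_J^\alpha$. By Cauchy–Schwarz, it is subadditive under concatenation of intervals. Our goal is $\mathcal D([0,N])\le N^{-b}$.

Suppose $\mathcal D(I)>0$. Then (8) gives $\Delta_If>-C_0\tau_I^\alpha$. Also, $f$ rises by at most $C_0\tau_I^\alpha$ on any subinterval of $I$. Hence $|\Delta_Jf|\le3C_0\tau_I^\alpha$ for all $J\subset I$. Using (8) again, together with $N^{-\alpha}\le\tau_I^\alpha$, we obtain
$$\mathcal D(I)>0\ \Longrightarrow\ \text{(7) holds on $I$ with }\eta=1/N\text{ and }E=C\tau_I^\alpha.\tag{9}$$
We may assume $\mathcal D([0,N])>0$. All points $Z_i=(y_i,f(y_i))$ then lie in a fixed cube $[-C,C]^{d+1}$.

**Step 2: induction on dimension.** For $-1\le j\le d+1$, let $\sigma_j=N^{-bq^{j+1}}$. We prove the following by downward induction on $j$.

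> There is a tame set $M_j$ in the cube, of dimension at most $j$, such that $\mathcal D([s,t])\le\sigma_j$ whenever $\mathrm{dist}(Z_i,M_j)\ge\sigma_j$ for all $s\le i<t$.

For $j=d+1$, take the whole cube. For $j=-1$ the set is empty, so the statement is our goal.

Assume the statement for some $j\ge0$. Put
$$\omega=\sigma_{j-1}^{\,d+2},\qquad\tau_1=\omega^{4/\alpha},\qquad\tau_0=\omega^{5/\alpha^2},\qquad\sigma=\sigma_j=\omega^{13/\alpha^2}.$$
These numbers satisfy
$$\omega\le N^{-b},\qquad\tau_1^\alpha=\omega^4,\qquad\tau_0^\alpha\le\omega\tau_1,\qquad N^{-\alpha/2}\le\sigma\le\omega^3\tau_0^2.\tag{10}$$
We use certificates of depth $m=\lceil1/b\rceil$, range $N$ and size $A=C_1N^{b/2}\omega^4$, where $C_1$ is a large multiple of the constant in (9). For large $N$, we have $A\log N\le\omega^3$.

Decompose $M_j$ by (T4), and consider one graph piece $\varphi=(\varphi_y,\varphi_f):U\to\mathbb R^d\times\mathbb R$. Call $u\in U$ *bad* if there are $u'\in U$, $\tau\in[\tau_0,\tau_1]$ and a certified pair $(y,v)$ such that, writing $(V,W)=\varphi(u')-\varphi(u)$,
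$$\|(y,f(y))-\varphi(u)\|\le\sigma,\qquad\|(V,W)\|\le C_1\omega^4,\qquad\|V+\tau v\|\le3\sigma,\tag{11}$$
and
$$W+\frac{\|V\|^2}{2\tau}>\omega\tau.\tag{12}$$
The set $X$ of bad points is tame.

This definition captures the following situation. Let $J=[s,t]$ have duration in $[\tau_0,\tau_1]$, and let $Z_s$ and $Z_t$ lie within $\sigma$ of $\varphi(u)$ and $\varphi(u')$. Then
$$\mathcal D(J)>2\omega\tau_J\ \Longrightarrow\ u\in X.\tag{13}$$
Indeed, $(y_s,\bar p_J)$ is certified by (9) and Lemma A.1, and (11) follows from (8)–(10). Replacing the increments of $J$ by $(V,W)$ changes the left side of (12) by at most $C\sigma/\tau_J\le\omega\tau_J$. Since $c_0\le1$, (12) holds as well.

**Step 3: the bad set is small.** If $j=0$, then $V=W=0$ and $X$ is empty. For $j\ge1$, we show that $\mathrm{vol}(X)\le C\omega$.

Choose $u'$, $\tau$, $y$ and $v$ as tame functions of $u\in X$. By (11), $\|v\|\le1/\tau_0$. Apply Lemma A.2 to $(y,v)$, and apply (T2) to $(y,f(y))-\varphi(u)$. This gives
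$$\int_X\|\nabla\varphi_f-(D\varphi_y)^\top v\|\le C(A\log N+\sigma/\tau_0)\le C\omega^3.$$
So outside a set of volume $C\omega$,
$$\|\nabla\varphi_f(u)-D\varphi_y(u)^\top v\|\le\omega^2.\tag{14}$$

Next we control the variation of $D\varphi$. For an entry $e$ of $D\varphi$, the function $\operatorname{arsinh}(e/\sigma)$ is bounded by $C\log N$. By (T2), its gradient exceeds $\omega^{-2}$ only on a tame set of volume at most $\omega$. Remove the points within distance $C_1\omega^4$ of these sets or of the complement of $U$. By (T3), this removes volume at most $C\omega$. For each remaining $u$, the segment $[u,u']$ lies in $U$, and $\operatorname{arsinh}(e/\sigma)$ varies by at most $C\omega^2$ along it. Therefore
$$|e(u'')-e(u)|\le C\omega^2(|e(u)|+\sigma)\qquad\text{for all }u''\in[u,u'].\tag{15}$$

It suffices to show that no bad point satisfies both (14) and (15). Suppose $u$ does, and let $(V',W')=D\varphi(u)(u'-u)$. By (15),
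$$\|V-V'\|\le C\omega^2\sum_i\big(\|\partial_i\varphi_y(u)\|+\sigma\big)\,|u_i'-u_i|.$$
If $u_i$ is one of the $y$-coordinates, then $|u_i'-u_i|\le\|V\|$. At most one $u_i$ is the $f$-coordinate, and for it the definition of $V'$ gives $\|\partial_i\varphi_y(u)\|\,|u_i'-u_i|\le\|V'\|+C\|V\|$. Absorbing the term in $V'$, we get
$$\|V-V'\|\le C\omega^2(\|V\|+\sigma).$$
If $f$ is among the coordinates of $u$, then $W=W'$. Otherwise $\|u'-u\|\le\|V\|$. In both cases, (15) gives $|W-W'|\le C\omega^2\|V\|$.

By (14), $|W'-\langle v,V'\rangle|\le\omega^2(\|V\|+|W|)$. By (11), $\|v+V/\tau\|\le3\sigma/\tau$. Combining these four estimates,
$$\Big|W+\frac{\|V\|^2}\tau\Big|\le C\omega^2\Big(\|V\|+|W|+\frac{\|V\|^2}\tau\Big)+\frac{C\sigma}\tau.$$
Now use $\|V\|\le\tau+\|V\|^2/\tau$ and $\sigma/\tau\le\omega^3\tau$, and absorb the term in $|W|$. The result is
$$\Big|W+\frac{\|V\|^2}\tau\Big|\le C\omega^2\Big(\tau+\frac{\|V\|^2}\tau\Big).$$
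For large $N$, this contradicts (12).

**Step 4: the next exceptional set.** Let $M_{j-1}$ be the union of the pieces of $M_j$ of dimension less than $j$ and, for each graph piece, the sets
$$\varphi(X\setminus\mathrm{int}X)\qquad\text{and}\qquad\overline{\varphi(\mathrm{int}X)}\setminus\varphi(\mathrm{int}X).$$
By (T1), this is a tame set of dimension at most $j-1$.

By Step 3, each point of $\mathrm{int}X$ is within $C\omega^{1/j}$ of the boundary of $\mathrm{int}X$. The map $\varphi$ is $C$-Lipschitz along the segment to a nearest boundary point, and its limit there belongs to $M_{j-1}$. So every point within $\sigma$ of $\varphi(X)$ is at distance at most $\sigma+C\omega^{1/j}<\sigma_{j-1}$ from $M_{j-1}$.

Now let $I=[s,t]$ satisfy $\mathrm{dist}(Z_i,M_{j-1})\ge\sigma_{j-1}$ for $s\le i<t$. Cut $I$ into at most $C/\tau_1$ blocks of duration at most $\tau_1$. Traverse each block by the following rule, where $i$ is the current time.

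- If $\mathrm{dist}(Z_i,M_j)\ge\sigma$, advance to the next time at which this fails, or to the end of the block. By the induction hypothesis, this segment has deficit at most $\sigma$.
- Otherwise $Z_i$ is at distance less than $\sigma$ from some piece, which must be a graph piece. Advance to the *last* time in the block at distance less than $\sigma$ from that same piece. Then take one more step, unless the block has ended.

Each piece is used at most once per block, so each block has $O(1)$ segments. A single step has deficit at most $C_0N^{-\alpha}$. A segment between two visits to the same piece has deficit at most $C_0\tau_0^\alpha$ if its duration is below $\tau_0$. Otherwise its deficit is at most $2\omega$ times its duration, by (13), because it does not start within $\sigma$ of $\varphi(X)$.

By subadditivity and (10),
$$\mathcal D(I)\le\frac C{\tau_1}\big(\sigma+N^{-\alpha}+\tau_0^\alpha\big)+2\omega\le C\omega\le\sigma_{j-1}.$$
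This completes the induction and the proof. ∎

## B Proof for training below the threshold

We may assume $\varepsilon<1/10$. Throughout, $T$ is large. Write $p_t=\bar g(\theta_t)$ and $\bar\eta=\eta/(1-\beta)$. We apply Appendix A to $(f,p)=(\mathcal L,\bar g)$. The loss is bounded, since it is continuous on the sphere and invariant.

**Lemma B.1.** There is a constant $R_0$ such that the following hold with probability at least $1-T^{-2}$.

1. For every power of two $R\in[R_0,T]$, every stretch of iterates up to time $T$ on which $r_i\ge R/2$ is an $(\bar\eta,(\log T)/R)$-path.
2. At least $cT$ times $t\in[T/2,T)$ satisfy $\|g_t\|\ge\|p_t\|$.

*Proof.* The vectors $(g_i-p_i)\mathbf 1\{r_i\ge R/2\}$ are martingale differences of norm at most $C/R$. Apply Azuma's inequality to each coordinate, with a union bound over $s$, $t$ and $R$. With probability at least $1-T^{-3}$, all their sums over intervals $[s,t)$ have norm at most $C\sqrt{(t-s)\log T}/R$.

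Summing (3) gives
$$\theta_t-\theta_s+\bar\eta\sum_{i=s}^{t-1}g_i=\frac\beta{1-\beta}(\Delta_{s-1}-\Delta_{t-1}).$$
On a stretch with $r_i\ge R/2$, Lemma 2.2 bounds the right side, and each $p_i$, by $C/R$. For $R\ge R_0$, the segment between consecutive iterates has scale at least $R/4$, by (2). So (A1) and (A2) give $|\mathcal L(\theta_{i+1})-\mathcal L(\theta_i)|\le C/R^2$. The factor $\log T$ absorbs all constants, which proves the first claim.

Since $p_t$ is an average of the $g_z(\theta_t)$, some batch satisfies $\|g_z(\theta_t)\|\ge\|p_t\|$. Each batch has probability at least $c$. Azuma's inequality gives the second claim with probability at least $1-e^{-cT}$. ∎

**Proof for Theorem 3.1.** We work on the event of Lemma B.1. Put
$$Q_*=T^{\rho/(3+\rho^2)}\in[T^{1/4},T^{1/3}],\qquad K=T^{\varepsilon/2}.$$

*Case 1: $Q_T\le3Q_*$.* By Lemmas 2.2 and B.1, some $t\in[T/2,T)$ has $\|p_t\|^2\le CQ_*/T$. By (2), $r_t\le C\sqrt{Q_*}$. Hence
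$$\mathcal G_\delta(x_t)\le\|S_{r_t}p_t\|\le C\big(Q_*^{\rho+1}/T\big)^{1/2}=CT^{-\kappa}.$$

*Case 2: $Q_T>3Q_*$.* Let $t_0$ and $t_1$ be the first times at which $Q_t\ge Q_*$ and $Q_t\ge3Q_*$. The increments of $Q_t$ are bounded, so $t_0\ge cT^{1/4}$ and
$$Q_{t_1}-Q_{t_0}\ge Q_*.\tag{16}$$
For $t_0\le t\le t_1$, (2) gives
$$cQ_*^{1/(2\rho)}\le r_t\le\|\theta_t\|\le2\sqrt{Q_*}.\tag{17}$$

**Windows.** We divide $[t_0,t_1]$ into consecutive windows. For a window starting at time $s$, let $R$ be the power of two with $R\le r_s<2R$, and put
$$h=K/R^2,\qquad n_R=\lfloor R^4/K^2\rfloor.$$
By (17), $R\ge cT^{1/24}$, so $n_R\ge1$. The window ends at the first $t>s$ for which
$$\mathcal L(\theta_t)\le\mathcal L(\theta_s)-h,\qquad\text{or}\quad t=s+n_R,\qquad\text{or}\quad t=t_1.$$
Call it *quiet* if its length is $n_R$.

On any stretch $J$ with $r_i\ge R/2$, Lemma 3.3 with $\alpha=\varepsilon/4$ gives
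$$\Delta_J\mathcal L+c\,\frac{\|\Delta_J\theta\|^2}{|J|}\le\frac{CT^{\varepsilon/4}\log^2T}{R^2}\le h.\tag{18}$$
We check by induction that $r_i\ge R/2$ throughout the window. Suppose this holds on $[s,t]$ and the window has not ended at $t$. Then (18) gives $\|\theta_t-\theta_s\|\le C\sqrt{n_Rh}\le CR/\sqrt K$. The next step is bounded, so (2) gives $r_{t+1}\ge R/2$.

Within the window, the loss therefore stays between $\mathcal L(\theta_s)-2h$ and $\mathcal L(\theta_s)+h$. By (18) and the path condition, every subinterval $J$ of the window satisfies
$$|\Delta_J\mathcal L|\le3h,\qquad\|\Delta_J\theta\|\le C\sqrt{|J|h},\qquad\|\bar p_J\|\le C\sqrt{h/|J|}.\tag{19}$$

**A quiet window exists.** Suppose there is none. Then every window except possibly the last lowers the loss by at least its own $h$. Group the windows by $R$ and by the power of two $n$ for which their length lies in $[n,2n)$. There are $O(\log^2T)$ groups. Within a group, the losses at the starting times are $h$-separated.

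Apply Lemma A.1 with depth $\lceil2/\varepsilon\rceil$ and range $T$. By (19), the starting point and the average gradient of each window form a certified pair of size $A=CT^{\varepsilon/4}h$. Note that $A\log T\le Kh$. Lemma A.3, with $B=2\sqrt{Q_*}$ and $\gamma=C\sqrt{h/n}$, shows that the group has at most
$$C\Big(K+\sqrt{Q_*/(nh)}\Big)$$
windows.

By Lemma 2.2, each of these windows increases $Q_t$ by at most $Cn/R^2$. Since $n\le R^4/K^2$ and $R\le2\sqrt{Q_*}$, the whole group increases it by at most
$$C\Big(\frac{Kn}{R^2}+\frac{\sqrt{Q_*n/h}}{R^2}\Big)\le C\Big(\frac{R^2}K+\frac{R\sqrt{Q_*}}{K^{3/2}}\Big)\le\frac{CQ_*}K.$$
Summing over the groups gives $Q_{t_1}-Q_{t_0}\le CQ_*(\log^2T)/K<Q_*$. This contradicts (16).

**A quiet window is nearly stationary.** Let a quiet window start at $s$. Given $\delta$, put $n=\lceil\delta^2n_R\rceil$. For $s\le i<s+n$, (19) gives
$$\|S_{r_s}^{-1}\theta_i-x_s\|\le\frac{\|\theta_i-\theta_s\|}R\le\frac{C\delta}{\sqrt K}\le\delta.$$
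By (A1), the average of $\bar g$ over the points $S_{r_s}^{-1}\theta_i$ is $S_{r_s}\bar p_{[s,s+n]}$. Hence
$$\mathcal G_\delta(x_s)\le CR^\rho\sqrt{\frac h{\delta^2n_R}}\le\frac{CK^{3/2}R^{\rho-3}}\delta.$$
Because $\rho<3$, (17) gives $R^{\rho-3}\le CT^{-\kappa}$. Also $CK^{3/2}\le T^\varepsilon$ for large $T$. This proves the theorem. ∎

**Proof for Corollary 3.2.** By the Borel–Cantelli lemma, the event of Lemma B.1 almost surely holds for all large $T$. Taking $\varepsilon<\kappa$, we obtain times $t_k\to\infty$ with $\mathcal G_\delta(x_{t_k})\to0$ for every $\delta$. Pass to a subsequence along which $x_{t_k}\to x$. Then $\mathcal G_\delta(x)\le\mathcal G_{\delta/2}(x_{t_k})$ for large $k$, so $x$ is stationary.

Now suppose that $Q_t\ge t^a$ for some $a>0$ and all large $t$. Then $r_t^2\ge cT^{a/\rho}$ on $[T/2,T]$. By Lemma 3.3 with $\alpha=a/(4\rho)$, the loss rises by at most $T^{-a/(2\rho)}$ on any subinterval of $[T/2,T]$, for large $T$. These bounds are summable over $T=2^k$. Since the loss is bounded, $\mathcal L(\theta_t)=\mathcal L(x_t)$ converges, and its limit is $\mathcal L(x)$. ∎

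## C Proof for training at and above the threshold

In this appendix, constants do not depend on $\eta$.

**Proof for Theorem 4.1.** We have $Q_i\ge Q_0\ge1$, so $r_i^2\le Q_i$ by (2). Equation (4) gives $Q_{i+1}-Q_i\ge\eta^2\gamma_i^2/r_i^2$. Summing, and using (5) and the monotonicity of $Q_i$, we get $Q_s\ge\eta^2\nu s/Q_s$. That is,
$$Q_s\ge\eta\sqrt{\nu s}\qquad(1\le s\le t).\tag{20}$$

Let $U_s=(Q_s-\|w_s\|^2)^{1/2}$, which is a weighted Euclidean norm of $u_s$. After the first step, $\|w_1\|\ge\eta\sqrt\nu-1$ and $Q_1\le C\eta^2$. So there is a constant $a\in(0,\frac14]$ such that, for large $\eta$,
$$\|w_1\|^2\ge4aQ_1,\qquad\text{and hence}\qquad U_1\le(1-2a)\sqrt{Q_1}.$$

We claim that $U_s\le(1-a)\sqrt{Q_s}$ for $1\le s\le t$. Whenever this bound holds at a time $i\ge1$, we have
$$r_i^2\ge\|w_i\|^2\ge aQ_i\ge1.$$
The $u$-part of $g_i$ then has norm at most $Cr_i^{-3}$, since all degrees in $u$ are at least $3$. If the claim holds at times $1,\dots,s-1$, then (20) gives
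$$U_s\le U_1+C\eta\sum_{1\le i<s}(\eta\sqrt i)^{-3/2}\le U_1+C\eta^{-1/2}s^{1/4}\le\Big(1-2a+\frac C\eta\Big)\sqrt{Q_s}.$$
For large $\eta$, this proves the claim at time $s$.

Finally, the $u$-part of $x_t$ has norm at most $U_t/r_t^3\le C/Q_t\le C/(\eta\sqrt t)$. ∎

**Proof for Corollary 4.2.** Let $\zeta_i=\langle\xi_i,w_i/\|w_i\|\rangle$, using any fixed unit vector if $w_i=0$. The variables $1-\zeta_i^2$ lie in $[0,1]$ and have conditional mean $\frac12$. By the Azuma–Hoeffding inequality,
$$\Pr\Big[\sum_{i<s}(1-\zeta_i^2)<\frac s4\Big]\le e^{-s/8}.$$
These bounds sum to less than $0.01$ over $s\ge60$. Also $1-\zeta_0^2=\frac12$. So with probability at least $0.99$,
$$\sum_{i<s}(1-\zeta_i^2)\ge\frac s{120}\qquad\text{for all }s\ge1.$$
We work on this event.

Let $(w,u)$ be a point of the unit sphere with $u^2\le\frac12$, and let $\zeta=\langle\xi,w/\|w\|\rangle$. The component of $\nabla_wF_\xi$ orthogonal to $w$ has squared norm
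$$\frac{\|w\|^{2\rho-2}(1-\zeta^2)}{u^2+\|w\|^{2\rho}}\ge2^{1-\rho}(1-\zeta^2).$$
Take $\nu=2^{1-\rho}/120$. If $x_0,\dots,x_{t-1}$ all satisfy $u^2\le\frac12$, then (5) holds up to time $t$. Theorem 4.1 then bounds the $u$-part of $x_t$ by $C/(\eta\sqrt t)$. For large $\eta$, induction gives this bound for all $t\ge1$.

The expected loss is $\mathcal L=-u/\sqrt{u^2+\|w\|^{2\rho}}$, so $\mathcal L(\theta_t)=\mathcal L(x_t)\to0$. On the circle $\{u=0,\ \|w\|=1\}$ we have $\partial_u\mathcal L=-1$. Choose $\delta_0<\frac14$ such that $\partial_u\mathcal L\le-\frac12$ within distance $2\delta_0$ of this circle. For large $\eta$, every $x_t$ lies within $\delta_0$ of the circle, and therefore $\mathcal G_{\delta_0}(x_t)\ge\frac12$. ∎
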